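\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newdefinition{definition}{Definition}
\newproof{decision}{Decision Problem}

\newcommand{\grd}{\operatorname{grd}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\st}{\operatorname{st}}

\begin{document}

\begin{frontmatter}

\title{Undecidability of extendability to canonical systems \\ for the change-making problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A currency system is canonical if the greedy algorithm pays every value with the fewest possible coins.
Some noncanonical systems become canonical when finitely many larger coins are appended, and others never do.
Previous studies found necessary conditions for such an extension to exist and described the canonical systems with at most six types of coins.
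This paper proves that no algorithm decides, for systems with arbitrarily many types of coins, whether a canonical extension exists.
The problem is equivalent to the halting problem, although canonicity itself can be tested in polynomial time.
This answers a question of Adamaszek and Adamaszek in the negative.
It also follows that the number of coins that must be appended has no computable bound.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{Sec1}

In the change-making problem, we are given a value and a currency system (hereinafter, system) $C=(c_1,c_2,\ldots,c_n)$ of integers with $1=c_1<c_2<\cdots<c_n$, and we must pay the value with as few coins as possible.
The greedy algorithm always takes the largest coin that does not exceed the unpaid amount.
The system is called canonical if this is optimal for every value.

Canonical systems are hard to describe by induction on $n$, because the leading coins of a canonical system need not form a canonical system.
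For example, $(1,2,4,5)$ is noncanonical, since the greedy algorithm pays $8=4+4$ as $5+2+1$, but $(1,2,4,5,8)$ is canonical.
In contrast, no choice of larger coins repairs $(1,3,4)$~\cite{AdAd10,CoCoSt08}.
The main work in the characterization of canonical systems with six types of coins by Suzuki and Miyashiro~\cite{SuMi21} is to find the noncanonical systems with five types that one more coin repairs.
They propose the general case as future work.

The general form of this question is which systems can be repaired at all.
Cowen, Cowen, and Steinberg~\cite{CoCoSt08} called those that cannot be repaired greedy obstructions and began their study.
Adamaszek and Adamaszek~\cite{AdAd10} found further obstructions and asked whether an algorithm can decide if a system extends to a canonical one.

The contribution of this paper is to show that there is no such algorithm.
From any Turing machine, we construct a system that has a canonical extension if and only if the machine halts.
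Hence no effective list of obstructions can be complete.
The number of types of coins in the constructed system grows with the machine.

Section~\ref{Sec2} states the problem and the known results that we use.
Section~\ref{Sec3} gives the reduction, with one long verification placed in the appendix.
Section~\ref{Sec4} derives consequences and concludes the paper.

\section{Change-making problem and extendable systems} \label{Sec2}

\subsection{Definition and undecidability of extendability} \label{Sec2.1}

We identify a system with its set of coin values.
Let $\grd_C(y)$ be the number of coins that the greedy algorithm uses for a value $y$, and let $\opt_C(y)$ be the minimum number of coins with sum $y$.
A value $y$ with $\opt_C(y)<\grd_C(y)$ is a \emph{counterexample}.
The system is \emph{canonical} if it has no counterexample, and \emph{tight}~\cite{Cai09} if it has none below its largest coin.

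\begin{definition}
A finite system $C$ is an \emph{extension} of a system $P$ if $P=\{x\in C : x\le \max P\}$.
A system is \emph{extendable} if it has a canonical extension.
\end{definition}

\begin{decision}~\\
Instance: A system $P=(1,c_2,\ldots,c_n)$. \\
Task: Decide whether $P$ is extendable.
\end{decision}

A system that is not tight is never extendable, because a counterexample below its largest coin survives in every extension.
Our main claim concerns the remaining systems.

\begin{proposition} \label{Pro:main}
There is an algorithm that, given a Turing machine, constructs a tight system that is extendable if and only if the machine halts on the blank tape.
\end{proposition}

\noindent
Section~\ref{Sec3} proves Proposition~\ref{Pro:main}.

\subsection{Related results on extendability} \label{Sec2.2}

The best-known necessary condition for extendability is that $(1,c_2,c_3)$ be canonical~\cite{AdAd10,Cai09,CoCoSt08}.
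Further conditions, which restrict the differences $c_j-c_i$, are proved in~\cite{AdAd10}.
In the other direction, Adamaszek and Adamaszek~\cite{AdAd10} and Van Cott and Zhang~\cite{VaZh23} gave canonical systems with arbitrarily large $n$ in which $(1,c_2,\ldots,c_i)$ is noncanonical for all $3<i<n$.

The following two theorems are not needed for the reduction, only for its consequences.

\begin{thm}[Kozen and Zaks~\cite{KoZa94}] \label{Thm:KZ}
A noncanonical system $(1,c_2,\ldots,c_n)$ has a counterexample smaller than $c_{n-1}+c_n$.
\end{thm}

\begin{thm}[Pearson~\cite{Pe05}] \label{Thm:Pearson}
Whether a system with $n$ types of coins is canonical can be decided with $O(n^3)$ arithmetic operations.
\end{thm}

The reduction starts from a tiling problem.
A \emph{tile set} $T$ is a finite set of unit squares with colored sides (Wang tiles), including a \emph{blank} tile $\square$ that matches itself horizontally and vertically.
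A \emph{finite tiling} assigns a tile of $T$ to every cell of $\mathbb{Z}^2$ so that touching sides have equal colors and the number of nonblank cells is finite and positive.

\begin{thm}[Kari~\cite{Ka94}] \label{Thm:Kari}
From a Turing machine, one can compute a tile set that has a finite tiling if and only if the machine halts on the blank tape.
\end{thm}

Conditions on sums of sets of integers are known to encode computation in other settings, such as the unary conjunctive grammars of Je\.z and Okhotin~\cite{JeOk10}.
That work suggested our approach, but we use none of its results.

\section{Undecidability of extendability} \label{Sec3}

For a coin $t$ of a system, let $\gap(t)$ be the distance from $t$ to the next coin, with $\gap(t)=\infty$ for the largest coin.
A system satisfies the \emph{pair condition} if, for all coins $x$, $x'$, and $t$,
\begin{equation}
0<x+x'-t<\gap(t) \quad\Longrightarrow\quad x+x'-t \text{ is a coin}. \label{Eq:pair}
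\end{equation}
Equivalently, the greedy algorithm pays every sum of two coins with at most two coins.
Every canonical system satisfies~\eqref{Eq:pair}.

We begin with two short lemmas.
The first is in the spirit of Cai's theorem on counterexamples that are sums of two coins~\cite{Cai09}.
The second is a variant of the device, used throughout~\cite{AdAd10}, of shifting coins into a long gap.

\begin{lemma} \label{Lem:pair}
Suppose that $C=(1,c_2,\ldots,c_n)$ satisfies the pair condition, that all its finite gaps are at most $\Lambda$, and that $\grd_C(y)\le 2$ for all $y<\Lambda$.
Then $C$ is canonical.
\end{lemma}
\begin{proof}
If $y<c_n+\Lambda$, the first greedy step leaves less than $\Lambda$, so $\grd_C(y)\le3$.
By the pair condition, $y$ is not a counterexample.

Suppose that there is a minimum counterexample $w\ge c_n+\Lambda$.
No optimal payment of $w$ uses $c_n$, since otherwise $w-c_n$ would be a counterexample.
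Take an optimal payment whose largest coin $t$ is as large as possible, and let $x$ be another of its coins, possibly of the same value.
If $x\ge\gap(t)$, the greedy payment of $t+x$ replaces these two coins by at most two coins, one of which exceeds $t$.
Hence $x<\gap(t)\le\Lambda$, and so $w-x>c_n$.
The greedy payment of $w-x$ is optimal and uses $c_n$.
Adding $x$ to it gives an optimal payment of $w$ that uses $c_n$, a contradiction.
\end{proof}

\begin{lemma} \label{Lem:copy}
Let $C$ be canonical, and let $X$ and $\Lambda$ be positive integers.
Suppose that every coin smaller than $X$ has gap at most $\Lambda$.
Then there is a value $\sigma$ with $X\le\sigma<X+\Lambda$ such that $x-\sigma$ is a coin for every coin $x$ with $\sigma<x\le\sigma+\Lambda$.
\end{lemma}
\begin{proof}
Let $t$ be the smallest coin with $\gap(t)>\Lambda$, so that $t\ge X$.
The numbers $t-x'$ with $x'\in C\cup\{0\}$ and $x'\le t$ run from $0$ to $t$ in steps of at most $\Lambda$.
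Let $\sigma=t-x'$ be the smallest of them that is at least $X$.
If $x'$ is a coin, the claim follows from~\eqref{Eq:pair}.
If $x'=0$, there is no coin in $(\sigma,\sigma+\Lambda]$.
\end{proof}

The rest of the proof is arranged as follows.
Fix a tile set $T$.
Section~\ref{Sec3.1} expresses finite tilings by a condition on triples of positions $(i,j,i+j)$ in words.
Section~\ref{Sec3.2} constructs a system $P$.
Section~\ref{Sec3.3} shows that, in any canonical extension of $P$, the coins before the first long gap encode a walk in a certain graph.
Lemma~\ref{Lem:copy} then places a copy of part of this walk among the small coins, and the pair condition tests the copy against the original.
This yields a finite tiling (Theorem~\ref{Thm:need}).
Section~\ref{Sec3.4} proves the converse (Theorem~\ref{Thm:suff}).

\subsection{Words and walks} \label{Sec3.1}

The \emph{letters} are the tiles of $T$ and three \emph{separators} $\#$, $\#_0$, and $\#_1$, whose sides are colored like those of $\square$.
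Let $K$ be the set of words of the form
\[
\#_0\,\square^{+}\,\#_1\,\rho\,\#\,\square^{+}\,\#\,\square^{+}
\]
in which consecutive letters match horizontally.
Here $\square^{+}$ denotes any nonempty run of blanks, and $\rho$ is any word over $T\cup\{\#\}$ that contains a nonblank tile of $T$.
The language $K$ is regular.
Positions in words are numbered from $0$.

For letters $b$ and $c$, write $b\uparrow c$ if the top color of $b$ equals the bottom color of $c$, and either both or neither are separators.
A triple of letters $(a,b;c)$ is \emph{consistent} if
\[
a=\#_0 \ \Rightarrow\ c=b, \qquad a=\#_1 \ \Rightarrow\ b\uparrow c,
\]
and the same two implications hold with $a$ and $b$ interchanged.

\begin{lemma} \label{Lem:words}
\leavevmode
\begin{itemize}
\item[(a)] If $T$ has a finite tiling, there is a word $\omega\in K$, of length $p\ge8$, such that $(\omega_i,\omega_j;\omega_{i+j})$ is consistent for all $i$ and $j$, where indices are taken modulo $p$.
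\item[(b)] Let $\omega,\omega'\in K$.
Suppose that for each $e$ with $0\le e<|\omega'|$ there is a letter $g_e$ such that $(g_e,\omega_i;\omega'_{i+e})$ is consistent whenever $0\le i<|\omega|$ and $i+e<|\omega'|$.
Then $T$ has a finite tiling.
\end{itemize}
\end{lemma}
\begin{proof}
(a)
Enclose the nonblank cells in a rectangle, of width $m$, whose left column, bottom row, and top two rows are blank.
Replace the left column by $\#_0,\#_1,\#,\ldots,\#$ from the bottom up, and concatenate the rows from the bottom up.
The result is a word $\omega\in K$.
The letter $\#_0$ occurs only at position $0$, and $\#_1$ only at position $m$.
Moreover, $\omega_j\uparrow\omega_{j+m}$ for all $j$ modulo $p$.
This proves (a).

(b)
Taking $i=0$ gives $g_e=\omega'_e$, because $\omega_0=\#_0$.
In particular, $g_0=\#_0$, so $\omega$ and $\omega'$ agree wherever both are defined.
Let $\chi\in K$ be the shorter of the two words, and let $m$ be the position of $\#_1$ in it.
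Then $g_m=\#_1$, so $\chi_i\uparrow\chi_{i+m}$ whenever $i+m<|\chi|$.
Thus the separators of $\chi$ are exactly at the multiples of $m$.

Cut $\chi$ before each separator, discard the last piece, and stack the other pieces as rows, reading separators as blanks.
We obtain a correctly tiled rectangle with a nonblank tile.
Its left column, bottom row, and top row are blank.
Its right side matches the blank, because each row is followed in $\chi$ by a separator.
Surrounding the rectangle with blanks gives a finite tiling.
\end{proof}

Since $K$ is regular, we can construct a finite directed graph with a letter $\lambda(v)$ on each vertex $v$, and with initial and final vertices, such that $K$ is the set of words spelled by walks from an initial vertex to a final vertex.
We may assume that it has no loops: take two copies of each vertex and let every edge switch between the copies.

Take twelve disjoint copies of this graph, called \emph{stages} $1,\ldots,12$.
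Their vertices are called \emph{inner}, and $\st(v)$ denotes the stage of an inner vertex $v$.
Add three vertices $s$, $z$, and $z'$, and let $V$ be the resulting vertex set.
Add the following edges:
\begin{itemize}
\item from $s$ to each initial vertex of stage $1$;
\item from each final vertex of stage $j$ to each initial vertex of stage $j+1$, for $j<12$;
\item from each final vertex of stage $12$ to $z$ and to $z'$;
\item from $z$ to $z'$ and from $z'$ to $z$;
\item from every vertex, including $s$, to $s$.
\end{itemize}
We write $u\to v$ for an edge.
The only loop is at $s$.

A triple $(a,b;c)$ of inner vertices is \emph{forbidden} if neither $\st(c)-\st(a)$ nor $\st(c)-\st(b)$ belongs to $\{0,1\}$, and $(\lambda(a),\lambda(b);\lambda(c))$ is not consistent.
This definition is symmetric in $a$ and $b$.

\subsection{Construction of the system} \label{Sec3.2}

Let $f$ be an additional index that is not in $V$.
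We use the following \emph{symbols}:
\[
\alpha_v\ \ (v\in V\cup\{f\}),\qquad \beta_v\ \ (v\in V),\qquad \xi_n,\ \eta_n\ \ (n=5,7,\ldots,37).
\]
If there are $M$ symbols, give them the distinct values $10^{-4},10^{-8},\ldots,10^{-4M}$, and let $W=10^{4M}$.
\emph{In the rest of Section~\ref{Sec3} and in the appendix, all amounts are measured in units of $W$.}
Thus coins are positive multiples of $1/W$, and the smallest coin is $1/W$.

An \emph{expression} is an integer $\ell$, called its \emph{level}, plus an integer combination of symbols in which the absolute values of the coefficients sum to at most $200$.
Its value is within $0.02$ of $\ell$, and the value determines both $\ell$ and all the coefficients.
We may therefore compare coefficients in an equation between expressions.
All the combinations below respect the bound $200$.

A \emph{label} is $0$ or a symbol $\alpha_v$ or $\beta_v$.
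The labels $0,\alpha_f,\alpha_z,\beta_z,\alpha_{z'},\beta_{z'}$ are called \emph{neutral}.
A \emph{block} is the empty set or one of the following subsets of $[4,22)$:
\begin{align*}
A(U)&=\{4,6,\ldots,20\}\cup\{10+\alpha_f\}\cup\{10+\alpha_v,\ 16+\beta_v : v\in U\} \qquad (U\subseteq V),\\
B_v&=\{4,\ 10+\alpha_v,\ 16+\beta_v\}\quad (v\in V),\qquad
B_f=\{4,\ 10+\alpha_f\},\qquad B_\circ=\{4\}.
\end{align*}
Placing a block $B$ at \emph{position} $k$ means taking the coins $18k+B$.

Next we list the distances that will be allowed between a coin that is followed by a gap longer than $3.5$ and the coins shortly before it.
Let $D_0$ consist of the numbers in the following four rows:
\[
\begin{array}{ll}
\text{row 1:} & 2,4,\ldots,32,\quad 6-\beta_u,\quad 12-\alpha_u,\quad 24-\beta_u,\quad 30-\alpha_u;\\[2pt]
\text{row 2:} & 6+\alpha_v,\quad (12+\alpha_v-\beta_u)^{*},\quad (18+\alpha_v-\alpha_u)^{*},\quad 24+\alpha_v,\quad 30+\alpha_v-\beta_u;\\[2pt]
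\text{row 3:} & 6+\beta_v-\alpha_v,\quad 12+\beta_v,\quad (18+\beta_v-\beta_u)^{*},\quad (24+\beta_v-\alpha_u)^{*},\quad 30+\beta_v;\\[2pt]
\text{row 4:} & j+\alpha_s\ \ (j=6,8,\ldots,32),\qquad j+\beta_s\ \ (j=12,14,\ldots,32).
\end{array}
\]
Here $v\in V$ and $u\in V\cup\{f\}$, and entries that would contain $\beta_f$ are omitted.
A starred entry is included only if $u\to v$ or $(u,v)=(f,s)$.
In addition, let
\begin{align*}
D_1&=\{6+\alpha_f,\ 12+\alpha_f-\beta_z,\ 18+\alpha_f-\alpha_z,\ 18,\ 24+\alpha_f,\ 30+\alpha_f-\beta_z,\ 30+\alpha_f-\beta_{z'}\},\\
D_2&=\{12-\alpha_f,\ 18,\ 30-\alpha_f\},\qquad D_3=\{18\},
\end{align*}
and let $(\theta_0,\theta_1,\theta_2,\theta_3)=(6.5,\,12,\,18,\,\infty)$.

\begin{definition} \label{Def:P}
The system $P$ is the smallest set that contains the \emph{seeds}
\begin{itemize}
\item[(S1)] all multiples of $1/W$ in $(0,3.5]$;
\item[(S2)] the coins of the block $A(V)$ placed at positions $0$, $1$, and $2$;
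\item[(S3)] the \emph{probes} $n+\xi_n$ and $n+\eta_n$ for $n=5,7,\ldots,37$;
\item[(S4)] the numbers $\ell+\pi+\pi'-\pi''$ with $\ell\in\{4,6\}$ and labels $\pi,\pi',\pi''$, except the numbers $\ell+\alpha_a+\alpha_b-\beta_c$ with $(a,b;c)$ forbidden;
\item[(S5)] the numbers $\ell+\pi+\pi'-\pi''$ with $\ell\in\{8,10,\ldots,18\}$, a label $\pi$, and neutral labels $\pi',\pi''$;
\end{itemize}
and that is closed under the following rules for $i=0,1,2,3$:
\begin{itemize}
\item[($R_i$)] if $x\in P$, $d\in D_i$, and $0<x-d<\theta_i$, then $x-d\in P$.
\end{itemize}
\end{definition}

The set $P$ is finite and can be computed from $T$.
Its largest coin is $56$, and all its finite gaps are at most $2$.
By (S1), the greedy algorithm pays every value up to $56$ with at most two coins, so $P$ is tight.

Every element of $P$ above $3.5$ has a \emph{derivation}, which starts from a seed in (S2)--(S5) and applies rules.
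Each rule lowers the level by a positive even number and introduces at most two symbols, none of which is a $\xi_n$ or an $\eta_n$.
In particular, these elements are expressions whose coefficients have absolute values summing to less than $60$.

\begin{lemma} \label{Lem:P}
\leavevmode
\begin{itemize}
\item[(a)] Every element of $P$ above $18.5$ is a seed in (S2), a probe, or a probe minus $18$.
\item[(b)] If $(a,b;c)$ is forbidden, then $4+\alpha_a+\alpha_b-\beta_c\notin P$.
\end{itemize}
\end{lemma}
\begin{proof}
(a)
A derivation of such an element starts in (S2) or (S3) and uses only $R_3$.

(b)
A derivation of an element of level at least $8$ does not use $R_0$, and the other rules involve only neutral labels.
Hence such an element contains at most one nonneutral label, and this label has coefficient $1$.

Suppose that $y=\ell+\alpha_a+\alpha_b-\beta_c$ lies in $P$ for some $\ell\in\{4,6\}$, and take $\ell$ as large as possible.
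The number $y$ is not a seed, so $y=x-d$ by some rule.
If $x$ had level at most $6$, then $\ell=4$ and $d=2$, contrary to the choice of $\ell$.
Thus $x$ has level at least $8$.
It follows that $d=x-y$ contains $\beta_c$ with a positive coefficient, and one of $\alpha_a$ and $\alpha_b$, say $\alpha_a$, with a negative coefficient.
Therefore $d$ is in row~3, and either $a=c$ or $a\to c$.
In both cases $\st(c)-\st(a)\in\{0,1\}$, a contradiction.
\end{proof}

\subsection{Necessity} \label{Sec3.3}

Throughout this subsection, $C$ is a canonical extension of $P$, and coins and gaps refer to $C$.
The probes restrict the coins that precede a long gap.

\begin{lemma} \label{Lem:dist}
Let $t'<t$ be coins with $\gap(t)>5.9$, and suppose that $d=t-t'\le32$.
Then $d$ is an expression of even level, and the following statements hold.
\begin{itemize}
\item[(a)] If $d<7.5$, then $d$ is one of
\[
2,\quad 4,\quad 6,\quad 6+\alpha_u\ (u\in V\cup\{f\}),\quad 6+\beta_u-\alpha_u\ (u\in V),\quad 6-\beta_u\ (u\in V).
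\]
\item[(b)] If $d$ has level $12$ and $\beta_u$ has a negative coefficient in $d$, then $d=12+\alpha_v-\beta_u$, where $u\to v$ or $v=f$.
\item[(c)] Suppose that $d$ has level at most $30$ and that $\beta_v$, with $v\ne s$, has a positive coefficient in $d$.
Then this coefficient is $1$.
If, in addition, the coefficient of $\alpha_v$ is not negative, then $d$ is one of
\[
12+\beta_v,\quad 18+\beta_v-\beta_u\ (u\to v),\quad 24+\beta_v-\alpha_u\ (u\in V\cup\{f\}),\quad 30+\beta_v.
\]
\item[(d)] If $\gap(t)\ge7.5$ and $d$ has level at most $24$, then $d$ is one of
\[
6+\alpha_f,\quad 12+\alpha_f-\beta_z,\quad 12-\alpha_f,\quad 18+\alpha_f-\alpha_z,\quad 18,\quad 24+\alpha_f.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Choose the odd integer $n$ with $3.75<n-d\le5.75$.
Then $5\le n\le37$.
Apply~\eqref{Eq:pair} to the sum of $t'$ and each probe of level $n$.
This shows that $y=n+\xi_n-d$ and $y'=n+\eta_n-d$ are coins, and hence elements of $P$ above $3.5$.
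Their difference is $\xi_n-\eta_n$, and no such element contains $\xi_n$ with a negative coefficient.
Hence $y$ contains $\xi_n$ and is derived from the probe $n+\xi_n$.
Its level is odd, so it is $5$.
Thus $d$ is the sum of the numbers subtracted in a derivation from a probe to level $5$.

All levels in this derivation are odd.
The level is at most $17$ after $R_2$, at most $11$ after $R_1$, and $5$ after $R_0$.
Consequently:
\begin{itemize}
\item the levels subtracted after any use of $R_2$ total at most $12$;
\item the levels subtracted after any use of $R_1$ total at most $6$;
\item $R_0$ can be used only in the last step.
\end{itemize}
Every element of $D_1\cup D_2\cup D_3$ other than $6+\alpha_f$ has level at least $12$.

(a)
The derivation has a single step, and we read off the entries of level at most $6$.

(b)
If there is a single step, the claim follows from the lists.
Otherwise the first step subtracts $6+\alpha_f$, and the second must subtract $6-\beta_u$.

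(c)
Only row~3 contains $\beta_v$ with a positive coefficient, so the last step subtracts an entry $d_0$ of that row, and the coefficient is $1$.
No element of $D_1\cup D_2\cup D_3$ contains $\alpha_v$ with a positive coefficient.
Under the additional assumption, therefore, $d_0\ne6+\beta_v-\alpha_v$.
Then $d_0$ has level at least $12$, so $R_1$ is not used.
If $R_2$ is used, it is used once and $d_0=12+\beta_v$.
The only resulting sums of level at most $30$ with more than one term are $24+\beta_v-\alpha_f$ and $30+\beta_v$.

(d)
Repeat the first paragraph with the odd integer $n$ such that $5.25<n-d\le7.25$.
Now $d$ is the sum of the numbers subtracted in a derivation from a probe to level $7$.
Rule $R_0$ is not used, no step follows $R_1$, and only a subtraction of $6+\alpha_f$ can follow $R_2$.
Apart from initial subtractions of $18$, we thus have at most one step, or an element of $D_2$ followed by $6+\alpha_f$.
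The sums of level at most $24$ are those listed.
\end{proof}

Let $t^*$ be the smallest coin with $\gap(t^*)\ge7.5$.
It exists because $C$ is finite.
Every coin with gap greater than $2$ is at least $56$.
If $t\le t^*$ and $\gap(t)>5.9$, then the distance from $t$ to the preceding coin is less than $7.5$, and so it appears in Lemma~\ref{Lem:dist}(a).

We say that $C$ \emph{shows} $v\in V$ at $x$ if
\[
x,\quad x+6+\alpha_v,\quad x+12+\beta_v,\quad x+18
\]
are consecutive coins and $x+18\le t^*$.

\begin{lemma} \label{Lem:walk}
There are a number $\kappa>0$ and a walk $v_0\to v_1\to\cdots\to v_r$, with $v_0=s$, $v_r=z$, and $v_j\ne s$ for $j>0$, such that $C$ shows $v_j$ at $\kappa+18j+4$ for every $j$.
\end{lemma}
\begin{proof}
Let $t_1>t_2>t_3>t_4$ be the four coins just before $t^*$.
We determine them in order, comparing the distance to $t^*$ with Lemma~\ref{Lem:dist}(d) and the distance to the next coin with Lemma~\ref{Lem:dist}(a).
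\begin{itemize}
\item We have $t^*-t_1=6+\alpha_f$.
\item The level of $t^*-t_2$ must be $12$, so $t_1-t_2$ is $6-\beta_z$ or $6-2\alpha_f$. Only the first is allowed.
\item The level of $t^*-t_3$ must be $18$, so $t_2-t_3$ is $6+\beta_z-\alpha_z$ or $6+\beta_z-\alpha_f$. Only the first is allowed.
\item The level of $t^*-t_4$ must be $24$, so $t_3-t_4=6+\alpha_z$.
\end{itemize}
Hence $C$ shows $z$ at $t_4$.

Now suppose that $C$ shows $v\ne s$ at $x$.
Let $t=x+12+\beta_v$ and $\Delta_0=\gap(x)=6+\alpha_v$.
Let $\Delta_1,\Delta_2,\Delta_3$ be the three gaps before $x$, from right to left.
We prove in order that
\begin{equation}
\Delta_1=6-\beta_u,\qquad \Delta_2=6+\beta_u-\alpha_u,\qquad \Delta_3=6+\alpha_u \label{Eq:gaps}
\end{equation}
for some $u\to v$.
Note that $u\ne v$, because $v$ has no loop.

Fix $j\in\{1,2,3\}$, and assume that the earlier equations in~\eqref{Eq:gaps} hold.
Since $\Delta_{j-1}>5.9$, the gap $\Delta_j$ appears in Lemma~\ref{Lem:dist}(a).
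If $\Delta_j=6-\beta_v$, then, for $j=1,2,3$ respectively, $\Delta_j+\Delta_{j-1}$ equals
\[
12+\alpha_v-\beta_v,\qquad 12-\beta_u-\beta_v,\qquad 12+\beta_u-\alpha_u-\beta_v .
\]
This is a distance to a coin with gap greater than $5.9$, and each value contradicts Lemma~\ref{Lem:dist}(b).
Hence $\Delta_j\ne6-\beta_v$.

The distance $d$ from the left end of $\Delta_j$ to $t$ is, respectively,
\[
\Delta_1+12+\beta_v,\qquad \Delta_2+18+\beta_v-\beta_u,\qquad \Delta_3+24+\beta_v-\alpha_u .
\]
It contains $\beta_v$ with a positive coefficient.
By Lemma~\ref{Lem:dist}(c), this coefficient is $1$, so $\Delta_j\ne6+\beta_v-\alpha_v$.
The coefficient of $\alpha_v$ in $d$ is therefore not negative, and $d$ is in the list of Lemma~\ref{Lem:dist}(c).
The level of $\Delta_j$ is $2$, $4$, or $6$, which leaves one type of entry in each case.
For $j=1$, we obtain $\Delta_1=6-\beta_u$ with $u\to v$.
For $j=2$, we obtain $\Delta_2=6+\beta_u-\alpha_{u'}$, and Lemma~\ref{Lem:dist}(a) gives $u'=u$.
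For $j=3$, we obtain $\Delta_3=6+\alpha_u$.

This proves~\eqref{Eq:gaps}, so $C$ shows $u$ at $x-18$.
We repeat the argument until we reach $s$.
This must happen, because a vertex can be shown only at a coin that is at least $56$.
\end{proof}

\begin{thm} \label{Thm:need}
If $P$ is extendable, then $T$ has a finite tiling.
\end{thm}
\begin{proof}
The walk in Lemma~\ref{Lem:walk} passes through stages $1,\ldots,12$ in order and spells a word of $K$ in each.
Divide the stages into four groups of three consecutive stages.
Choose a group in which the walk has the fewest terms, and let $L\ge3$ be their number.
At least two of the other groups lie on the same side of the chosen one.
Thus there is an index $j_0$ such that $v_{j_0},\ldots,v_{j_0+2L-1}$ are inner vertices outside the chosen group.

Apply Lemma~\ref{Lem:copy} with $X=\kappa+18j_0$ and $\Lambda=18L$, which is possible because $X\le t^*$.
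We first show that the resulting $\sigma$ differs from $\kappa$ by a multiple of $18$.
Choose $j$ with $19\le\kappa+18j+10-\sigma<37$.
Then $j_0\le j\le j_0+L+1\le j_0+2L-1$.
For $v=v_j$, the numbers
\[
\kappa+18j+10+\alpha_v-\sigma \qquad\text{and}\qquad \kappa+18j+16+\beta_v-\sigma
\]
lie in $[19,44]$, and $44<\Lambda$.
Hence they are coins, and they belong to $P$.
Their difference is $6+\beta_v-\alpha_v$.
By Lemma~\ref{Lem:P}(a), the first must be $18i+10+\alpha_v$ for some integer $i$.
Therefore $\sigma=\kappa+18j_1$ for an integer $j_1$ with $j_0\le j_1<j_0+L$.

For $0\le\delta<L$, let $a_\delta=v_{j_1+\delta}$.
This is an inner vertex outside the chosen group, and Lemma~\ref{Lem:copy} shows that $18\delta+10+\alpha_{a_\delta}$ is a coin.

Let the walk enter the first and third stages of the chosen group at indices $k$ and $k'$, and let it spell the words $\omega$ and $\omega'$ in these stages.
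Fix $e$ with $0\le e<|\omega'|$, and let $\delta=k'+e-k$, so that $0\le\delta<L$.
For any $i$ with $0\le i<|\omega|$ and $i+e<|\omega'|$, put $a=a_\delta$, $b=v_{k+i}$, and $c=v_{k+i+\delta}$.
Then
\[
(18\delta+10+\alpha_a)+\bigl(\kappa+18(k+i)+10+\alpha_b\bigr)-\bigl(\kappa+18(k+i+\delta)+16+\beta_c\bigr)=4+\alpha_a+\alpha_b-\beta_c .
\]
The three terms on the left are coins, and the third has gap $6-\beta_c$.
By~\eqref{Eq:pair}, the right-hand side is in $P$.
By Lemma~\ref{Lem:P}(b), the triple $(a,b;c)$ is not forbidden.

We have $\st(c)-\st(b)=2$.
Also $\st(c)-\st(a)\notin\{0,1\}$, because $a$ is outside the chosen group.
Hence $(\lambda(a_\delta),\omega_i;\omega'_{i+e})$ is consistent.
Lemma~\ref{Lem:words}(b), with $g_e=\lambda(a_\delta)$, gives a finite tiling.
\end{proof}

\subsection{Sufficiency} \label{Sec3.4}

Suppose that $T$ has a finite tiling.
Take $\omega$ and $p$ from Lemma~\ref{Lem:words}(a), read the indices of $\omega$ modulo $p$, and let $N=14p$.
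Choose a walk $(v_k)$, indexed by $6N\le k<10N-2$, as follows.
Its first $p$ terms are $s$.
It then spells $\omega$ in each of the twelve stages.
Finally, it alternates between $z$ and $z'$ in such a way that it ends at $z$.
Whenever $v_k$ is inner, we have $\lambda(v_k)=\omega_k$.
Let $U_k$ consist of $s$, $z$, $z'$, and all inner vertices $v$ with $\lambda(v)=\omega_k$.

Let $C^*$ be the union of $P$ and the blocks placed as in Table~\ref{Tab:blocks}.
The blocks at positions $0$, $1$, and $2$ are already in $P$, and the next block starts at $58$.
Hence $C^*$ is an extension of $P$.

\begin{table}[ht]
\caption{Blocks of the extension $C^*$. All other positions have the empty block.} \label{Tab:blocks}
\centering
\begin{tabular}{ll}
\hline
Position $k$ & Block \\
\hline
$0\le k<p$ & $A(V)$ \\
$p\le k<3N$ & $A(U_k)$ \\
$3N\le k<6N$ & $A(\{z,z'\})$ \\
$6N\le k<10N-2$ & $B_{v_k}$ \\
$10N-2\le k<10N$ & $B_f$ \\
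$10N\le k<12N$ & $B_\circ$ \\
$12N\le k<14N$ & the same block as at position $k-4N$ \\
$14N\le k\le32N$ & $B_\circ$ \\
$32N<k\le64N$ and $p\mid k$ & $B_\circ$ \\
$64N<k\le128N$ and $2N\mid k$ & $B_\circ$ \\
$128N<k\le256N$ and $4N\mid k$ & $B_\circ$ \\
\hline
\end{tabular}
\end{table}

\begin{lemma} \label{Lem:check}
The system $C^*$ satisfies the pair condition.
\end{lemma}

\noindent
The proof examines each kind of gap and is given in Appendix~A.

\begin{thm} \label{Thm:suff}
If $T$ has a finite tiling, then $P$ is extendable.
\end{thm}
\begin{proof}
All finite gaps of $C^*$ are at most $\Lambda=18\cdot4N$.
Every coin below $18\cdot6N$ has gap at most $2$.
By (S1), the greedy algorithm therefore pays every value below $\Lambda$ with at most two coins.
Lemmas~\ref{Lem:pair} and~\ref{Lem:check} show that $C^*$ is canonical.
\end{proof}

We now obtain the main theorem, which contains Proposition~\ref{Pro:main}.

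\begin{thm} \label{Thm:main}
From a Turing machine, one can compute a tight system that is extendable if and only if the machine halts on the blank tape.
Consequently, the set of extendable systems is recursively enumerable and many-one complete, and extendability is undecidable even for tight systems.
\end{thm}
\begin{proof}
Compute $T$ by Theorem~\ref{Thm:Kari}, construct $P$ by Definition~\ref{Def:P}, and multiply all values by $W$.
Theorems~\ref{Thm:need} and~\ref{Thm:suff} give the equivalence.
The set of extendable systems is recursively enumerable because we can list all extensions of a system and test each by Theorem~\ref{Thm:Pearson}.
\end{proof}

\section{Consequences and conclusion} \label{Sec4}

We return to integer coin values.
The first consequence concerns the search for obstructions begun in~\cite{AdAd10,CoCoSt08}.

\begin{corollary}
The set of systems that are not extendable is not recursively enumerable.
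In particular, for every recursively enumerable list of algorithmic tests that all extendable systems pass, some tight system passes all the tests and is not extendable.
\end{corollary}
\begin{proof}
If either statement failed, we could enumerate the tight systems that are not extendable.
Since we can also enumerate the extendable ones, this would decide extendability for tight systems, contrary to Theorem~\ref{Thm:main}.
\end{proof}

The \emph{{\tt +/-} class}~\cite{AdAd10} of a system is the string whose $i$th symbol is {\tt +} if $(1,c_2,\ldots,c_i)$ is canonical and {\tt -} otherwise.
The proofs in~\cite{SuMi21,VaZh23} are organized by this string.
The next consequence shows that its runs of minus signs can be uncomputably long.

\begin{corollary}
For every computable function $F\colon\mathbb{N}\to\mathbb{N}$, there is an extendable system $(1,c_2,\ldots,c_n)$ such that every canonical extension appends more than $F(c_n)$ coins.
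The {\tt +/-} class of a shortest canonical extension ends with more than $F(c_n)$ consecutive symbols {\tt -} followed by one {\tt +}.
\end{corollary}
\begin{proof}
Let $(1,c_2,\ldots,c_m)$ be a shortest canonical extension of $(1,c_2,\ldots,c_n)$.
For $n\le i<m$, the system $(1,c_2,\ldots,c_i)$ is noncanonical.
By Theorem~\ref{Thm:KZ}, it has a counterexample below $2c_i$.
As in~\cite[Lemma~2]{SuMi21}, this counterexample is at least $c_{i+1}$, since otherwise it would survive in the extension.
Hence $c_m\le2^{m-n}c_n$.
If $m-n\le F(c_n)$ always held, a finite search with Theorem~\ref{Thm:Pearson} would decide extendability.
\end{proof}

We have shown that the leading subsystems of canonical systems have no effective characterization that covers all numbers of coins, although canonical systems themselves can be recognized in polynomial time.
The result does not rule out characterizations for a fixed number of types of coins, such as that in~\cite{SuMi21}.
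It remains open whether extendability is decidable for each fixed number of types of coins in the given system.

\appendix
\section{Proof of Lemma~\ref{Lem:check}}

This appendix verifies~\eqref{Eq:pair} for $C^*$.
A \emph{block coin} is a coin of one of the blocks in Table~\ref{Tab:blocks}.
It is an even integer plus a label.
All other coins belong to $P$ and are called \emph{extra}.
By Lemma~\ref{Lem:P}(a), every extra coin is smaller than $37.1$.
We also use the following fact about the table:
\begin{equation}
\text{nonneutral labels occur only at positions in } [0,3N)\cup[6N,7N-p). \label{Eq:where}
\end{equation}

\begin{proof}
Let $x\le x'$ and $t$ be coins such that $q=x+x'-t$ satisfies $0<q<\gap(t)$.
Then $x'\le t$.
Put $d=t-x'$, so that $q=x-d$.
If $d=0$ or $q\le3.5$, then $q$ is a coin.
We therefore assume that $d>0$ and $q>3.5$.

Since $\gap(t)>3.5$, the coin $t$ belongs to a block at a position $k\ge6N$.
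Since $x'>t/2>56$, the coin $x'$ is a block coin.
If $x$ is extra, then $d<33.6$, and so the level of $d$, being even, is at most $32$.
In that case, $x'$ belongs to the block at position $k$, $k-1$, or $k-2$.

\medskip
\noindent
\emph{Case 1: $t$ belongs to a block $B_v$ with $v\in V$, or $t$ is the first coin of a block $B_f$.}
Here $q<6.5$.

Suppose that $x$ is extra.
If $t$ is the first coin of its block, $d$ is in row~1 of $D_0$.
Otherwise $t$ is the second or third coin of $B_v$.
The preceding block is $B_u$ with $u\to v$, or $B_\circ$, or $A(\{z,z'\})$.
A block $A(\{z,z'\})$ occurs at position $k-1$ or $k-2$ only if $v=s$, and for $v=s$ all starred entries are present.
Thus $d$ is in row~2 or row~4 if $t$ is the second coin, and in row~3 or row~4 if $t$ is the third coin.
Rule $R_0$ gives $q\in P$.

Suppose that $x$ is a block coin.
Then $q=\ell+\pi+\pi'-\pi''$, where $\ell\in\{4,6\}$ and $\pi,\pi',\pi''$ are the labels of $x,x',t$.
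This is a seed in (S4) unless
\[
x=18i+10+\alpha_a,\qquad x'=18j+10+\alpha_b,\qquad t=18k+16+\beta_c
\]
for a forbidden triple $(a,b;c)$.
Assume that this happens.
Comparing levels gives $k=i+j$.
By~\eqref{Eq:where}, we have $6N\le k<7N$.
Since $j\ge k/2\ge3N$, it follows from~\eqref{Eq:where} that $j\ge6N$.
Hence $b=v_j$, $c=v_k$, and $i<N$.
If $i<p$, then $\st(c)-\st(b)\in\{0,1\}$, because each stage occupies $p$ positions.
If $i\ge p$, then $a\in U_i$, so the letters of $a,b,c$ are $\omega_i,\omega_j,\omega_{i+j}$, which are consistent.
In neither case is the triple forbidden.

\medskip
\noindent
\emph{Case 2: $t$ is the second coin of a block $B_f$, or $t$ belongs to a block $B_\circ$ with $k<32N$.}
Here $q<12$ in the first situation and $q<18$ in the second.

Suppose that $x$ is extra.
In the first situation, the blocks at positions $k-2$ and $k-1$ are $(B_{z'},B_z)$ or $(B_z,B_f)$, so $d\in D_1$.
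In the second, each of these blocks is $B_f$ or $B_\circ$, so $d\in D_2$.
Rule $R_1$ or $R_2$ gives $q\in P$.

Suppose that $x$ is a block coin, and let $i$ and $j$ be the positions of $x$ and $x'$.
We claim that at least one of their labels is neutral.
Otherwise $x+x'$ has level $18(i+j)+20$, $18(i+j)+26$, or $18(i+j)+32$.
It then lies in $[18k'+4,18k'+22)$ for some $k'\in\{i+j,\,i+j+1\}$.
By~\eqref{Eq:where}, either $k'<10N-2$ or $12N\le k'<14N-2$.
The block at such a position has the form $A(U)$ or $B_v$ with $v\in V$.
It supplies the coin $18k'+4$, so $k=k'$, contrary to the assumption of this case.

The label of $t$ is also neutral, and the level of $q$ is an even number between $4$ and $18$.
Hence $q$ is a seed in (S4) or (S5).

\medskip
\noindent
\emph{Case 3: $t=18k+4$ with $k\ge32N$.}
Since $x'>t/2$, the position $j$ of $x'$ is at least $14N$.
Thus $x'=18j+4$, and $x'>t/2$ gives $j\ge k/2$.
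Write $d=18e$ and $\gap(t)=18\mu$.
Table~\ref{Tab:blocks} gives the following possibilities:
\[
\begin{array}{c|cccc}
k & [32N,64N) & [64N,128N) & [128N,256N) & 256N\\ \hline
\mu & p & 2N & 4N & \infty\\
\text{a divisor of } e & 1 & p & 2N & 4N
\end{array}
\]

If $x$ is extra, repeated use of $R_3$ gives $q\in P$.
Suppose that $x$ is a block coin at position $i$, and let $r=i-e$.
Since $3.5<q<18\mu$, we have $0\le r<\mu$.
It suffices to show that the block at position $i$ is a subset of the block at position $r$.
\begin{itemize}
\item
If $r<p$, the block at position $r$ is $A(V)$, which contains every block.
\item
If $p\le r<3N$, then $\mu>p$, so $i\equiv r\pmod p$.
Since $i\ge p$, every inner vertex that occurs at position $i$ has letter $\omega_r$.
Hence the block at position $i$ is contained in $A(U_r)$.
\item
If $3N\le r<6N$, then $\mu$ is $4N$ or $\infty$.
When $\mu=4N$, we have $r<4N$, so the remainder of $i$ modulo $2N$ is at least $N$.
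When $\mu=\infty$, we have $i\ge r+4N\ge7N$.
In both cases, $i\notin[0,3N)\cup[6N,7N)$.
By~\eqref{Eq:where}, the block at position $i$ is contained in $A(\{z,z'\})$.
\item
If $r\ge6N$, then $\mu=\infty$, $4N\mid e$, and $i\ge10N$.
If $12N\le i<14N$, then $r=i-4N$ and the two blocks are equal.
Otherwise the block at position $i$ is $B_\circ$.
Since $r<i$ and $r\equiv i\pmod{4N}$, the block at position $r$ is nonempty, and so it contains $B_\circ$.
\end{itemize}
Thus $q$ is a coin in every case.
\end{proof}

\end{document}
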